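\documentclass[10pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Growth of Critical Multidimensional Linear Discrete Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the solutions of
\[ x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m, \]
can grow when the boundary data are bounded and the system is critical, meaning that the spectral radius of the $n\times n$ pencil $P(z)=z_1A_1+\cdots+z_mA_m$ has maximum one on the torus. For $n\geq2$, let $\gamma_n$ be the supremum of the polynomial growth exponents of such systems, over all numbers $m$ of directions. We prove that
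\[ 2n-4\leq\gamma_n\leq 2n-1. \]
The worst exponent is therefore finite and, for large $n$, about twice that of a Jordan block. If the pencil is uniformly power bounded on the torus, the supremum is exactly $n-1$, and it is approached by systems whose unimodular eigenvalues are all simple. The general upper bound rests on an inequality valid for every linear pencil: the norms of the coefficients of $P(z)^t$ sum to at most $t^{n-1+o(1)}$ times the maximum of $\|P(z)^t\|$ on the torus. The exponent $n-1$ is optimal when $m$ is unrestricted. The exact value of $\gamma_n$ is not determined.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Fornasini--Marchesini models; Critical systems; Polynomial growth; Matrix pencils; Wiener norm.

\section{Introduction}

The Fornasini--Marchesini models \cite{FM78,FM80} describe a state that is updated along several discrete directions at once. Bourget and McMillen \cite{BM} recently studied the $m$-dimensional model $\mathcal S(A_1,\ldots,A_m)$ given by
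\begin{equation}\label{rec}
x_\alpha=\sum_{k=1}^m A_kx_{\alpha-e_k},\qquad \alpha\in\N^m,
\end{equation}
with $A_k\in\mathcal M_n(\C)$ and bounded data on the coordinate faces. Extending their two-dimensional work \cite{BM2}, they showed that stability is governed by the pencil
\[ P(z)=z_1A_1+\cdots+z_mA_m. \]
The system is asymptotically stable if the maximum of the spectral radius $\rho(P(z))$ over the torus $\T^m$ is less than one, and unstable if it exceeds one. In the remaining, \emph{critical}, case they proved that a nonsemisimple unimodular eigenvalue forces instability. They have since classified the critical systems with commuting coefficients \cite{BMc} and those with $m=n=2$ \cite{BMw}. The latter paper also shows that a system can be unstable although its pencil is unitary on the whole torus.

These results decide whether solutions remain bounded. Here we ask a quantitative question:
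\begin{quote}
\emph{How fast can a critical system with $n$ states grow? Can the growth exponent be made arbitrarily large by adding directions?}
\end{quote}
For the one-dimensional recursion $u_{j+1}=Au_j$ with $\rho(A)=1$, the largest exponent is $n-1$, attained by a Jordan block. In several dimensions there is a second source of growth, familiar from the maximum-norm theory of difference schemes \cite{Th,BTW}: waves of different frequencies travel with different velocities and can be made to meet. The standard estimate, from Parseval's identity, allows this dispersion to add $1/2$ to the exponent for each additional direction. For general smooth symbols, even scalar ones, that loss does occur; see \cite{He}. For \eqref{rec} the estimate gives the exponent $n+(m-1)/2$. To the best of our knowledge, no bound independent of $m$ has been given for general critical systems.

\medskip
\noindent\textbf{An inequality for the word sums.}
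Solutions of \eqref{rec} are built from the \emph{word sums} $W_\beta$, the coefficients in $P(z)^t=\sum_{|\beta|=t}W_\beta z^\beta$. Theorem~\ref{words} states that, for every pencil and every $\delta>0$,
\begin{equation}\label{intro-words}
\sum_{|\beta|=t}\|W_\beta\|\leq C\,t^{\,n-1+\delta}\max_{z\in\T^m}\|P(z)^t\|\qquad(t\geq1).
\end{equation}
The constant depends on the pencil and on $\delta$, but the exponent does not involve $m$. Thus dispersion can cost no more than one Jordan block does, however many directions there are.

\medskip
\noindent\textbf{The largest growth exponent.}
One might expect Jordan chains and dispersion to compete for the $n$ available states, so that their combined exponent stays near $n$. This is not so. We construct systems in which the same states produce both effects. Our main result, Theorem~\ref{main}, is that for $n\geq2$ the supremum $\gamma_n$ of the growth exponents of critical systems, taken over all $m$, satisfies
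\[ 2n-4\leq\gamma_n\leq2n-1. \]

\medskip
\noindent\textbf{The power-bounded case.}
If the powers of $P(z)$ are bounded uniformly on the torus, the answer is exact. By Theorem~\ref{pb}, solutions are then $O(N^{n-1}\log^2N)$ on a cube of side $N$. Moreover, every exponent below $n-1$ is exceeded, for suitable $m$, by a system whose unimodular eigenvalues are simple. A system to which the Jordan obstruction of \cite{BM} does not apply can therefore grow almost as fast as a Jordan block of full size. The same examples show that $n-1$ is the best exponent in \eqref{intro-words} that is independent of $m$.

\medskip
\noindent\textbf{Method and related work.}
A classical formula expresses the Taylor coefficients of $1/\det(I-P(z))$ as averages over orthogonal projections of rank one. Each projection defines a scalar system, which may be exponentially unstable. We deform the cycle of integration through oblique projections until all these scalar systems are nearly stable. The spectral condition is exactly what excludes the critical points that could stop the deformation.

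Moving cycles by a gradient flow is standard in the multivariate saddle point method \cite{Ph,BMP}. The final exponent is half the dimension $2n-2$ of the cycle. The same geometry of rank-one matrices underlies the observation of Mignon and Ressayre \cite{MR} that the Hessian of the determinant has rank at most $2n$ at a singular matrix. Our examples use the known mechanism of dispersion combined with weak dissipation \cite{Th,BTW,BMw}. What is new in them is that it acts in about $2n$ directions with only $n$ states.

\medskip
\noindent\textbf{Organization.}
Notation is fixed in Section~2, and the deformation is carried out in Section~3. Inequality \eqref{intro-words} is proved in Section~4. Section~5 contains the main construction and the bounds on $\gamma_n$, and Section~6 treats power-bounded pencils. Section~7 lists what remains open.

\section{Definitions and notation}

Throughout, $m,n\geq2$. We write $\T$ for the unit circle, $\overline{\mathbb D}$ for the closed unit disk, $\N_0=\N\cup\{0\}$ and $\mathbf 1=(1,\ldots,1)$. The product $a\cdot b=\sum a_kb_k$ is bilinear. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ the $\ell^1$ norm, and $\|\cdot\|_F$ the Frobenius norm. For a multi-index $\beta$, we set $|\beta|=\sum\beta_k$ and write $\binom{|\beta|}{\beta}$ for the multinomial coefficient. For a polynomial $f=\sum f_\beta z^\beta$, put
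\[ \|f\|_\cW=\sum_\beta|f_\beta|,\qquad \|f\|_\infty=\max_{z\in\T^m}|f(z)|. \]
Positive constants $c,C$ may depend on the system and on fixed parameters, and may change from line to line.

The boundary data for \eqref{rec} are given on the set $\mathcal H$ of points of $\N_0^m$ with exactly one zero coordinate. By \cite[Proposition~3.1]{BM},
\begin{equation}\label{rep}
x_\alpha=\sum_{i=1}^m\sum_{\beta\in\mathcal R_i(\alpha)}W_\beta A_i\,x_{\alpha-\beta-e_i},
\end{equation}
where $\mathcal R_i(\alpha)$ consists of the $\beta\in\N_0^m$ with $\beta_i=\alpha_i-1$ and $\beta_k<\alpha_k$ for all $k$. We set
\[ \Sigma(t)=\sum_{|\beta|=t}\|W_\beta\|,\qquad M(t)=\max_{z\in\T^m}\|P(z)^t\|. \]

\begin{defn}
The system $\mathcal S(A_1,\ldots,A_m)$ is \emph{critical} if $\max_{z\in\T^m}\rho(P(z))=1$. Its pencil is \emph{power bounded} if $\sup_tM(t)<\infty$. Its \emph{amplification} is
\[ G(N)=\sup\Bigl\{\|x_\alpha\|:\ \alpha\in\{1,\ldots,N\}^m,\ \sup_{\beta\in\mathcal H}\|x_\beta\|\leq1\Bigr\}, \]
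and its \emph{growth exponent} is $\limsup_{N\to\infty}\log G(N)/\log N$. We denote by $\gamma_n$ the supremum of the growth exponents of all critical systems with $n\times n$ coefficients, $m$ being arbitrary.
\end{defn}

\begin{rem}\label{basic}
Lyapunov stability in the sense of \cite{BM} means that $G$ is bounded. We shall use three elementary facts.
\begin{enumerate}
\item There are $O(t^{m-1})$ monomials of degree $t$. The Cauchy--Schwarz inequality and Parseval's identity therefore give
\begin{equation}\label{parseval}
M(t)\leq\Sigma(t)\leq Ct^{(m-1)/2}M(t)\qquad(t\geq1).
\end{equation}
\item For a critical system, Schur triangularization gives $1\leq M(t)\leq C(1+t)^{n-1}$. By the maximum principle, $\|P(z)^t\|\leq M(t)$ on $\overline{\mathbb D}^{\,m}$.
\item If a system is critical and the unimodular eigenvalues of $P(z)$ are algebraically simple for every $z\in\T^m$, then its pencil is power bounded. Indeed, near any point of $\T^m$ these eigenvalues continue to simple eigenvalues of modulus at most one, with continuous spectral projections. The rest of the spectrum stays in a smaller disk, and $\T^m$ is compact.
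\end{enumerate}
\end{rem}

\section{Preliminary results}

We begin by comparing the amplification with the word sums. The choice of phases in the proof is the same as in \cite[Theorem~3.1]{BMw}.

\begin{lem}\label{compare}
For every $N\geq1$,
\begin{equation}\label{Gupper}
G(N)\leq m\max_{i,s}\sum_{\beta_i=s,\ |\beta|\leq mN}\|W_\beta A_i\|\leq C\sum_{t=0}^{mN}\Sigma(t),
\end{equation}
and
\begin{equation}\label{Glower}
\sum_{t=1}^N\Sigma(t)\leq mn^2N\,G(N).
\end{equation}
\end{lem}

\begin{proof}
The first line follows from \eqref{rep}. For the second, fix $i$, an integer $0\leq s<N$, and a matrix position $(j,l)$. Let $\alpha_i=s+1$ and $\alpha_k=N$ for $k\neq i$. The points $\alpha-\beta-e_i$ with $\beta\in\mathcal R_i(\alpha)$ are distinct points of the $i$th face. Assign to them suitable unimodular multiples of the $l$th basis vector, and assign zero to all other boundary points. Then \eqref{rep} gives
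\[ \sum_{\beta\in\mathcal R_i(\alpha)}|(W_\beta A_i)_{jl}|\leq G(N). \]
Now sum over $i,s,j,l$, and use $W_\beta=\sum_{i:\beta_i>0}W_{\beta-e_i}A_i$ for $\beta\neq0$.
\end{proof}

We need the following standard results of real algebraic geometry. A family of sets $(X_\eps)$ is called semialgebraic if $\{(\eps,x):x\in X_\eps\}$ is semialgebraic. Dimensions of such sets are real dimensions.
\begin{enumerate}
\item[(S1)] A compact semialgebraic set has a finite semialgebraic triangulation. For a semialgebraic family $(X_\eps)_{0<\eps\leq1}$, there are $\eps_0>0$ and homeomorphisms $F_\eps:X_{\eps_0}\to X_\eps$, $0<\eps\leq\eps_0$, such that $F_{\eps_0}$ is the identity and $(\eps,x)\mapsto F_\eps(x)$ is continuous and semialgebraic. In a semialgebraic family with any number of parameters, the number of connected components is bounded. See \cite[Theorems~9.2.1 and~9.3.2]{BCR}.
\item[(S2)] If the members of a semialgebraic family lie in the unit ball and have dimension at most $D$, then each is covered by $Cr^{-D}$ sets of diameter at most $r$, for all $0<r\leq1$. The constant is the same for all members \cite[Chapter~5]{YC}.
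\item[(S3)] A smooth $D$-form can be integrated over a compact semialgebraic $D$-chain, by integrating over its smooth points. For a closed form and a cycle, the result is the usual pairing of cohomology with homology \cite{BH,OS}.
\end{enumerate}

We record one consequence. Let $(X_\eps)$ be a semialgebraic family of sets of dimension at most $D$, and let $f_1,\ldots,f_D$ be smooth, complex-valued, semialgebraic functions on an open semialgebraic set $V$. Then
\begin{equation}\label{area}
\int_{X_\eps\cap V\cap\{|f_1|\leq r_1,\ldots,|f_D|\leq r_D\}}|df_1\wedge\cdots\wedge df_D|\leq Cr_1\cdots r_D,
\end{equation}
with $C$ independent of $\eps$ and of the $r_j$. To see this, take real and imaginary parts, which splits the form into $2^D$ real Jacobians, and apply the area formula to each. A point where the Jacobian is nonzero is isolated in its fibre, so by (S1) each fibre contains boundedly many such points.

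Now let
\[ \cO=\{\Pi\in\mathcal M_n(\C):\ \operatorname{rank}\Pi=1,\ \tr\Pi=1\} \]
be the set of all projections of rank one. It is a closed similarity orbit. Hence it is a complex manifold, of complex dimension $2n-2$, and its tangent space at $\Pi$ consists of the commutators $[B,\Pi]$. The orthogonal projections form a compact submanifold $\cO_h\cong\C\mathbb P^{n-1}$ of real dimension $2n-2$.

On $\cO_h$, the form $\tr(\Pi\,d\Pi\wedge d\Pi)$ is a nonzero multiple of the Fubini--Study form. We can therefore choose $c_n\in\C$ so that the holomorphic form
\[ \Omega=c_n\bigl(\tr(\Pi\,d\Pi\wedge d\Pi)\bigr)^{\wedge(n-1)} \]
restricts to the unitarily invariant probability measure on $\cO_h$. Finally, put
\[ \xi(\Pi)=\bigl(\tr(A_1\Pi),\ldots,\tr(A_m\Pi)\bigr),\qquad \frac1{\det(I-P(z))}=\sum_{t\geq0}H_t(z), \]
where $H_t$ is homogeneous of degree $t$.

The next proposition writes $H_t$ as a superposition of powers of scalar pencils $\xi\cdot z$. Recall that the scalar system with coefficients $\xi$ is Lyapunov stable exactly when $\|\xi\|_1\leq1$ \cite{BM}.

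\begin{Prop}\label{cycle}
Suppose that $M(t)\leq C(1+t)^\nu$ for all $t$, where $\nu\in\N_0$. There are a semialgebraic family $(\Gamma_\eps)_{0<\eps\leq\eps_0}$ of compact subsets of $\cO$, of dimension at most $2n-2$, and complex measures $\mu_\eps$ on $\Gamma_\eps$, with the following properties.
\begin{enumerate}
\item[(a)] For all $t\in\N_0$ and $z\in\C^m$,
\[ H_t(z)=\binom{t+n-1}{n-1}\int_{\Gamma_\eps}\bigl(\xi(\Pi)\cdot z\bigr)^t\,d\mu_\eps(\Pi). \]
\item[(b)] On $\Gamma_\eps$ we have $\|\xi(\Pi)\|_1\leq1+(m+2)\eps$ and $\|\Pi\|_F\leq C\eps^{-\nu}$.
\item[(c)] We have $|\mu_\eps|\leq C|\Omega|$ on $\Gamma_\eps$, and $|\mu_\eps|(\Gamma_\eps)\leq C\eps^{-3(n-1)\nu}$.
\end{enumerate}
\end{Prop}

\begin{proof}
The polynomial $H_t(z)$ is the trace of $P(z)^{\otimes t}$ on the space of symmetric tensors. By Schur's lemma, the mean of $\Pi^{\otimes t}$ over $\cO_h$ is the orthogonal projection onto that space divided by its dimension. This gives the classical formula
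\begin{equation}\label{schur}
H_t(z)=\binom{t+n-1}{n-1}\int_{\cO_h}\bigl(\xi(\Pi)\cdot z\bigr)^t\,\Omega.
\end{equation}
The integrand is a holomorphic form of top degree on $\cO$, so it is closed. We may thus replace $\cO_h$ by any homologous cycle.

Let $0<\eps\leq1$ and $R=C_0\eps^{-\nu}$. Here $C_0$ is chosen, independently of $\eps$, so that $\|P(z)^t\|\leq R(1+\eps)^t$ for all $t$ and all $z\in\overline{\mathbb D}^{\,m}$. For such $z$, the norm $u\mapsto\sup_t(1+\eps)^{-t}\|P(z)^tu\|$ lies between $\|u\|$ and $R\|u\|$, and it gives $P(z)$ operator norm at most $1+\eps$. Consequently,
\begin{equation}\label{perturb}
\rho(P(z)+Y)\leq1+\eps+R\|Y\|\qquad\bigl(z\in\overline{\mathbb D}^{\,m},\ Y\in\mathcal M_n(\C)\bigr).
\end{equation}

Consider on $\cO$ the proper $C^2$ function
\[ \Phi_\eps(\Pi)=\sum_{k=1}^m\sqrt{|\xi_k(\Pi)|^2+\eps^2}+\bigl(\|\Pi\|_F-R\bigr)_+^3. \]
We claim that its critical values are at most $1+(m+1)\eps$. Its differential at $\Pi$ is $Z\mapsto\re\tr(XZ)$, where
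\[ X=P(z)+\frac bs\,\Pi^*,\qquad z_k=\frac{\overline{\xi_k}}{\sqrt{|\xi_k|^2+\eps^2}},\qquad s=\|\Pi\|_F,\qquad b=3(s-R)_+^2. \]
At a critical point, $\re\tr(X[B,\Pi])=0$ for every $B$, so $X$ commutes with $\Pi$. Since $\Pi$ is a projection of rank one, $\tr(X\Pi)$ is then an eigenvalue of $X$. By \eqref{perturb},
\[ \sum_{k=1}^m\frac{|\xi_k|^2}{\sqrt{|\xi_k|^2+\eps^2}}+bs=\tr(X\Pi)\leq1+\eps+Rb. \]
The $k$th term of the sum is at least $\sqrt{|\xi_k|^2+\eps^2}-\eps$, and $b(s-R)\geq(s-R)_+^3$. The claim follows.

Set $X_\eps=\{\Pi\in\cO:\Phi_\eps(\Pi)\leq1+(m+2)\eps\}$. These compact sets form a semialgebraic family, and the inequalities in (b) hold on them. Choose $\eps_0$ and $F_\eps$ as in (S1). By the claim and properness, the negative gradient flow of $\Phi_{\eps_0}$ carries $\cO_h$ into $X_{\eps_0}$ in finite time. Hence $\cO_h$ is homologous in $\cO$ to a simplicial $(2n-2)$-cycle $\sum_\sigma n_\sigma\sigma$ in a semialgebraic triangulation of $X_{\eps_0}$.

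As a map into $\cO$, each $F_\eps$ is homotopic to the inclusion. The cycle $\sum_\sigma n_\sigma F_\eps(\sigma)$ is therefore also homologous to $\cO_h$. Let $\Gamma_\eps$ be the union of the closed simplices $F_\eps(\sigma)$, and let $\mu_\eps$ be integration against $\Omega$ over this cycle.

Part (a) follows from \eqref{schur} and (S3). The integers $n_\sigma$ do not depend on $\eps$, so $|\mu_\eps|\leq C|\Omega|$. Finally, $\Omega$ is a linear combination of products of $n-1$ entries of $\Pi$ and $2n-2$ differentials of entries. The bound on the total mass thus follows from (b) and \eqref{area}.
\end{proof}

\section{An inequality for the word sums}

Taking absolute values in Proposition~\ref{cycle} already gives an exponent independent of $m$, but one that is quadratic in $n$. To do better, we use the dimension of $\Gamma_\eps$ to confine both the coefficients and the values of $P(z)^t$ to small sets. The mass of $\mu_\eps$ then enters only the error terms.

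\begin{theo}\label{words}
Let $A_1,\ldots,A_m\in\mathcal M_n(\C)$ and $\delta>0$. There is a constant $C$ such that
\[ \Sigma(t)\leq C\,t^{\,n-1+\delta}M(t)\qquad\text{for every }t\geq1. \]
\end{theo}

\begin{proof}
By \eqref{parseval}, only large $t$ need be considered. If $\rho(P(z))=0$ on $\T^m$, then $P(z)^t=0$ for $t\geq n$. Otherwise, by homogeneity, we may assume that the system is critical. Then $M(t)\geq1$, and Proposition~\ref{cycle} applies with $\nu=n-1$ and $\eps=1/t$.

\medskip
\noindent\emph{Step 1: decomposition.}
Let $f$ be an entry of $P(z)^t$. By Cramer's rule for $(I-P(z))^{-1}$, we have $f=\sum_{|\kappa|<n}g_\kappa z^\kappa H_{t-|\kappa|}$, with constants $g_\kappa$ independent of $t$. We insert Proposition~\ref{cycle}(a), discard the points where $\xi(\Pi)=0$, and absorb the bounded factor $\|\xi(\Pi)\|_1^{t-|\kappa|}$ into the measure. This gives
\begin{equation}\label{atoms}
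f=\sum_{|\kappa|<n}\int_{Y_t}\phi_{\xi,\kappa}\,d\mu^\kappa(\xi),\qquad \phi_{\xi,\kappa}(z)=z^\kappa(\xi\cdot z)^{t-|\kappa|},
\end{equation}
where $Y_t=\{\xi(\Pi)/\|\xi(\Pi)\|_1:\Pi\in\Gamma_{1/t},\ \xi(\Pi)\neq0\}$ and the measures $\mu^\kappa$ have mass at most $t^C$.

To $\xi\in Y_t$ we attach the point $\zeta\in\C^m$ determined by $\zeta_k|\zeta_k|=t\xi_k$. The points $\zeta/\sqrt t$ lie on the unit sphere, and they form the image of a subset of $\Gamma_{1/t}$ under a fixed semialgebraic map. By (S2), the points $\zeta$ are covered by
\[ J\leq Ct^{\,n-1} \]
sets of diameter at most one.

Put $\Lambda=t^{\delta/(2m)}$. Call a quantity \emph{negligible} if it is $O(t^{-A})$ for every $A$, uniformly in the other variables. Negligible quantities remain so when integrated in \eqref{atoms} or summed over $|\beta|=t$.

\medskip
\noindent\emph{Step 2: localization of $\phi_{\xi,\kappa}$.}
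Define
\begin{align*}
B(\zeta,r)&=\bigl\{\beta\in\N_0^m:\ |\beta|=t,\ \bigl|\sqrt{\beta_k}-|\zeta_k|\bigr|\leq r\text{ for all }k\bigr\},\\
E(\zeta,r)&=\bigcup_{\vartheta\in\T}\bigl\{z\in\T^m:\ \bigl|\zeta_kz_k-\vartheta|\zeta_k|\bigr|\leq r\text{ for all }k\bigr\}.
\end{align*}
If $|\beta|=s$, then $\binom s\beta\prod_k(\beta_k/s)^{\beta_k}\leq1$. Using $\log x\leq2(\sqrt x-1)$ and $\|\xi\|_1=1$, we obtain
\[ \binom s\beta|\xi^\beta|\leq\prod_{k:\beta_k>0}\Bigl(\frac{s|\xi_k|}{\beta_k}\Bigr)^{\beta_k}\leq\exp\Bigl(-\sum_k\bigl(\sqrt{\beta_k}-\sqrt{s|\xi_k|}\bigr)^2\Bigr). \]
Replacing $(t,\beta)$ by $(t-|\kappa|,\beta-\kappa)$ changes each square root by at most $\sqrt n$. Hence the coefficients of $\phi_{\xi,\kappa}$ are negligible outside $B(\zeta,\Lambda)$.

Next, for $z\in\T^m$ choose $\vartheta\in\T$ with $\xi\cdot z=\vartheta|\xi\cdot z|$. Then
\[ 1-|\xi\cdot z|=\frac1{2t}\sum_k\bigl|\zeta_kz_k-\vartheta|\zeta_k|\bigr|^2. \]
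Hence the values of $\phi_{\xi,\kappa}$ on $\T^m$ are negligible outside $E(\zeta,\Lambda)$. They are bounded by one everywhere on $\T^m$.

\medskip
\noindent\emph{Step 3: dyadic blocks.}
The shapes of these sets vary with $\zeta$, so we group together those of comparable shape. Fix a smooth function $\psi:\R\to[0,1]$, supported in $(1/2,4)$ and equal to one on $[1,2]$. Let $T=(T_1,\ldots,T_m)$, where each $T_k\in\{1,2,4,\ldots\}$ is at most $t+1$. Let $\Psi_T$ be the operator that multiplies the coefficient of $z^\beta$ by
\[ \psi_T(\beta)=\prod_k\psi\bigl((\beta_k+1)/T_k\bigr). \]
There are $O(\log^mt)$ choices of $T$, and $\|f\|_\cW\leq\sum_T\|\Psi_Tf\|_\cW$. Writing $\psi(x)=\int\check\psi(s)e^{isx}\,ds$, with $\check\psi$ a Schwartz function, we have
\begin{equation}\label{multiplier}
\Psi_Tf(z)=\int_{\R^m}f\bigl(z_1e^{is_1/T_1},\ldots,z_me^{is_m/T_m}\bigr)\prod_k\check\psi(s_k)e^{is_k/T_k}\,ds.
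\end{equation}
In particular, $\|\Psi_Tf\|_\infty\leq C\|f\|_\infty$.

Fix $T$, and call $\zeta$ \emph{active} if $\psi_T$ is nonzero somewhere on $B(\zeta,\Lambda)$. If $\zeta$ is not active, then $\|\Psi_T\phi_{\xi,\kappa}\|_\cW$ is negligible. If it is active, then
\begin{equation}\label{active}
|\zeta_k|\leq2\sqrt{T_k}+\Lambda,\qquad\sqrt{T_k}\leq2|\zeta_k|+4\Lambda.
\end{equation}
Apply \eqref{multiplier} to $\phi_{\xi,\kappa}$, with $\zeta$ active. The region $\max_k|s_k|>\Lambda$ contributes negligibly. Elsewhere, by \eqref{active}, the rotation moves $\zeta_kz_k$ by at most $|\zeta_k|\Lambda/T_k\leq3\Lambda^2$. Thus $\Psi_T\phi_{\xi,\kappa}$ is negligible outside $E(\zeta,4\Lambda^2)$.

From each of the $J$ covering sets that contains an active point, select one such point $\zeta^{(j)}$. Put
\[ B=\bigcup_jB(\zeta^{(j)},2\Lambda)\cap\{\psi_T\neq0\},\qquad E=\bigcup_jE(\zeta^{(j)},6\Lambda^2). \]
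By \eqref{atoms}, the coefficients of $\Psi_Tf$ are negligible outside $B$, and its values are negligible outside $E$.

\medskip
\noindent\emph{Step 4: counting.}
We may assume that $T_m$ is the largest of the $T_k$. A multi-index of order $t$ is determined by its first $m-1$ entries. In each of the sets making up $B$, the entry $\beta_k$ is less than $4T_k$, and its square root lies in an interval of length $4\Lambda$. Therefore
\[ \#B\leq CJ\Lambda^m\prod_{k<m}T_k^{1/2}. \]
Now let $\zeta$ be active, and write $\zeta_k=\eta_k|\zeta_k|$ with $\eta_k\in\T$. If $z\in E(\zeta,6\Lambda^2)$, then \eqref{active} gives $\sqrt{T_k}\,|\eta_kz_k-\vartheta|\leq20\Lambda^2$ for all $k$. Hence $|\eta_kz_k-\eta_mz_m|\leq40\Lambda^2T_k^{-1/2}$, and the Haar measure of $E$ satisfies
\[ |E|\leq CJ\Lambda^{2m}\prod_{k<m}T_k^{-1/2}. \]
By the Cauchy--Schwarz inequality and Parseval's identity, up to negligible terms,
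\[ \|\Psi_Tf\|_\cW\leq(\#B)^{1/2}\|\Psi_Tf\|_{L^2(\T^m)}\leq\bigl(\#B\cdot|E|\bigr)^{1/2}\|\Psi_Tf\|_\infty\leq CJ\Lambda^{3m/2}M(t). \]
Since $\Lambda^{3m/2}=t^{3\delta/4}$ and $M(t)\geq1$, summing over $T$ and over the entries of $P(z)^t$ completes the proof.
\end{proof}

\begin{cor}\label{upper}
For every critical system and every $\delta>0$,
\[ \Sigma(t)\leq Ct^{\,2n-2+\delta}\qquad\text{and}\qquad G(N)\leq CN^{2n-1+\delta}\qquad(t,N\geq1). \]
\end{cor}

\begin{proof}
Combine Theorem~\ref{words} with $M(t)\leq C(1+t)^{n-1}$ and \eqref{Gupper}.
\end{proof}

\section{The largest growth exponent}

We now show that the factor two in Corollary~\ref{upper} is necessary. We first construct a quadratic characteristic polynomial with a root that disperses in many directions and dissipates very little. We then place it inside a small matrix.

Fix integers $d\geq2$ and $L\geq1$. Let $\mathbb S$ be the unit sphere of $\R^d$, and put
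\[ \omega^0=d^{-1/2}(1,\ldots,1)\in\mathbb S,\qquad m_0=2(L+1)d+1,\qquad\tau=\frac1{24d+2}. \]

\begin{lem}\label{lobatto}
There are affine functions $\ell_1,\ldots,\ell_{m_0}:\R^d\to\C$ with the following properties.
\begin{enumerate}
\item[(a)] For $\omega\in\mathbb S$,
\[ c\|\omega-\omega^0\|^{2L}\leq1-\sum_k|\ell_k(\omega)|\leq C\|\omega-\omega^0\|^{2L}. \]
\item[(b)] Each $\ell_k(\omega^0)$ is positive. The last function is real, and the others are grouped in complex conjugate pairs.
\item[(c)] $\sum_k\ell_k(\omega)=1-\tau+\tau\,\omega\cdot\omega^0$.
\item[(d)] The map $v(\omega)=(|\ell_k(\omega)|)_k$ satisfies $\|v(\omega)-v(\tilde\omega)\|\geq c\|\omega-\tilde\omega\|$ on $\mathbb S$.
\end{enumerate}
\end{lem}

\begin{proof}
The Gauss--Lobatto rule \cite[25.4.32]{AS} has nodes $-1=u_0<\cdots<u_L=1$ and positive weights $w_l$ such that, for real $F\in C^{2L}[-1,1]$,
\[ \frac12\int_{-1}^1F(u)\,du-\sum_{l=0}^Lw_lF(u_l)=-c_LF^{(2L)}(u^*), \]
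where $c_L>0$ and $u^*\in[-1,1]$. In particular, $\sum w_l=1$ and $\sum w_lu_l=0$.

Take $F(u)=(1+2u\sigma+\sigma^2)^{1/2}$, with $\sigma$ real and $|\sigma|\leq1/2$. Its mean over $[-1,1]$ is $1+\sigma^2/3$. Its derivative of order $2L$ is a negative constant times $\sigma^{2L}F^{1-4L}$, and $1/2\leq F\leq3/2$. Moreover, $F(u_l)=|1+\eta_l^\pm\sigma|$, where $\eta_l^\pm=u_l\pm i(1-u_l^2)^{1/2}$. Hence
\begin{equation}\label{quadrature}
c\sigma^{2L}\leq1+\frac{\sigma^2}3-\sum_{l,\pm}\frac{w_l}2\,|1+\eta_l^\pm\sigma|\leq C\sigma^{2L}.
\end{equation}

Let $\sigma_j=(\omega_j-\omega_j^0)/4$. We take as the $\ell_k$ the functions
\[ 12\tau w_l\,(1+\eta_l^\pm\sigma_j)\qquad(1\leq j\leq d,\ 0\leq l\leq L,\ \text{both signs}), \]
followed by $\tau(1+\omega\cdot\omega^0)$. On $\mathbb S$ we have $|\sigma_j|\leq1/2$ and $\sum_j\sigma_j^2=(1-\omega\cdot\omega^0)/8$, so
\[ 24\tau\sum_j\Bigl(1+\frac{\sigma_j^2}3\Bigr)+\tau(1+\omega\cdot\omega^0)=\tau(24d+2)=1. \]
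Summing \eqref{quadrature} over $j$ therefore gives (a). Parts (b) and (c) follow directly from the definition. For (d), the node $u_L=1$ shows that each $12\tau w_L(1+\sigma_j)$ is a component of $v$.
\end{proof}

Define linear forms $y_0$ and $y=(y_1,\ldots,y_d)$ in $z\in\C^{m_0}$ by
\[ \sum_kz_k\ell_k(\omega)=y_0(z)+y(z)\cdot\omega\qquad(\omega\in\R^d), \]
and set
\[ Q(\lambda,z)=(\lambda-y_0)^2-y\cdot y,\qquad q(z)=Q(1,z). \]
By Lemma~\ref{lobatto}(c), $y_0(\mathbf 1)=1-\tau$ and $y(\mathbf 1)=\tau\omega^0$. The roots of $Q(\cdot,\mathbf 1)$ are thus $1$ and $1-2\tau$.

\begin{lem}\label{quadric}
\leavevmode
\begin{enumerate}
\item[(a)] For $z\in\T^{m_0}$, the roots of $Q(\cdot,z)$ have modulus at most one, and every unimodular root is simple.
\item[(b)] Let $\mathcal G$ be a compact set of polynomials of bounded degree, none of which vanishes at $\mathbf 1$. There are $c>0$ and $t_0$ such that, for $g\in\mathcal G$ and $t\geq t_0$, the homogeneous part $f$ of degree $t$ of $g/q$ satisfies
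\[ \|f\|_\cW\geq c\,t^{(d-1)(1-1/L)/2}. \]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\lambda$ be a root. Multiplying $z$ by a unimodular scalar, we may assume that $\lambda\geq0$. The number $s=\lambda-y_0$ satisfies $s^2=y\cdot y$, so
\[ (\re s)^2=\tfrac12\bigl(|y\cdot y|+\re(y\cdot y)\bigr)\leq\tfrac12\bigl(\|y\|^2+\re(y\cdot y)\bigr)=\|\re y\|^2. \]
Therefore
\[ \lambda\leq\re y_0+\|\re y\|=\max_{\omega\in\mathbb S}\re\sum_kz_k\ell_k(\omega)\leq1. \]
By Lemma~\ref{lobatto}(a) and (b), $\lambda=1$ forces the maximum to occur at $\omega^0$, and then forces $z=\mathbf 1$. There the two roots are distinct.

\medskip
\noindent(b) Near $\mathbf 1$, let $\lambda(z)=y_0+\sqrt{y\cdot y}$ and $\lambda_-(z)=y_0-\sqrt{y\cdot y}$ be the holomorphic roots, with $\lambda(\mathbf 1)=1$. The part of degree $t$ of $1/q$ is $(\lambda^{t+1}-\lambda_-^{t+1})/(\lambda-\lambda_-)$. Hence
\begin{equation}\label{leading}
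f(z)=\frac{\lambda\,g(z/\lambda)}{\lambda-\lambda_-}\,\lambda^t+o(1)\qquad(t\to\infty),
\end{equation}
uniformly for $g\in\mathcal G$ and $z$ near $\mathbf 1$.

Let $\mathcal N$ be a maximal $t^{-1/2}$-separated subset of $\{\omega\in\mathbb S:\|\omega-\omega^0\|\leq t^{-1/(2L)}\}$. Then
\[ \#\mathcal N\geq c\,t^{(d-1)(1-1/L)/2}. \]
We show that each $\omega\in\mathcal N$ accounts for a fixed amount of $\|f\|_\cW$, located near $\beta=tv(\omega)$.

Fix $\omega\in\mathcal N$, and put $v=v(\omega)$ and $z_k=v_k/\ell_k(\omega)$. Then $z\in\T^{m_0}$, and $z\to\mathbf 1$ uniformly as $t\to\infty$. By Lemma~\ref{lobatto}(b), $y_0(z)$ and $y(z)$ are real. Thus $\lambda(z)=y_0+\|y\|$ and, with $\omega'=y/\|y\|$,
\[ 1-\frac Ct\leq\sum_kv_k=y_0+y\cdot\omega=\lambda(z)-\frac{\|y\|}2\|\omega-\omega'\|^2\leq\lambda(z)\leq1. \]
Since $\|y\|\to\tau$, it follows that $\lambda(z)^t\geq c$ and $\|\omega-\omega'\|=O(t^{-1/2})$. We also have $\partial\lambda/\partial z_k=\ell_k(\omega')$ at $z$, and so
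\[ z_k\frac{\partial\log\lambda}{\partial z_k}(z)=v_k+O(t^{-1/2}). \]

For $\theta\in\R^{m_0}$ with $\|\theta\|\leq1$, let $z^{(\theta)}=(z_ke^{i\theta_k/\sqrt t})_k$. Taylor's formula for $\log\lambda$ gives
\[ \lambda(z^{(\theta)})^t=\lambda(z)^t\exp\bigl(i\sqrt t\,v\cdot\theta+O(\|\theta\|)\bigr). \]
By \eqref{leading},
\[ f(z^{(\theta)})\,e^{-i\sqrt t\,v\cdot\theta}=\frac{g(\mathbf 1)}{2\tau}\,\lambda(z)^t\bigl(1+O(\|\theta\|)+o(1)\bigr). \]
Fix a smooth $\chi\geq0$ of integral one, supported in a sufficiently small ball about the origin, and let $\hat\chi(x)=\int\chi(\theta)e^{-ix\cdot\theta}\,d\theta$. For large $t$,
\[ c\leq\Bigl|\int f(z^{(\theta)})\,e^{-i\sqrt t\,v\cdot\theta}\chi(\theta)\,d\theta\Bigr|\leq\sum_\beta|f_\beta|\,\Bigl|\hat\chi\Bigl(\sqrt t\,v(\omega)-\frac\beta{\sqrt t}\Bigr)\Bigr|. \]
By Lemma~\ref{lobatto}(d), the points $\sqrt t\,v(\omega)$, $\omega\in\mathcal N$, are separated by a fixed distance. As $\hat\chi$ decays rapidly, $\sum_{\omega\in\mathcal N}|\hat\chi(\sqrt t\,v(\omega)-x)|\leq C$ for all $x$. Summing the last display over $\omega$ gives $c\,\#\mathcal N\leq C\|f\|_\cW$.
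\end{proof}

We can now prove the main result. The construction borders a nilpotent matrix by a column that lies in its kernel. The long Jordan chain then leaves the factor $Q$ of the characteristic polynomial unchanged, but it still appears in the resolvent.

\begin{theo}\label{main}
For every $n\geq3$ and $L\geq1$, there is a critical system with $n$ states and $m=2(L+1)(2n-3)+2$ directions such that
\[ G(N)\geq cN^{(n-2)(2-1/L)}\qquad\text{for all large }N. \]
Consequently, for every $n\geq2$,
\[ 2n-4\leq\gamma_n\leq2n-1. \]
\end{theo}

\begin{proof}
Take $d=2n-3$, and adjoin one further variable $z_0$ to $z\in\C^{m_0}$. Define vectors $\mathbf a,\mathbf b$ of linear forms, indexed by $0,\ldots,n-2$, by
\begin{align*}
a_0&=y_d+z_0-y_0,& a_j&=y_{2j-1}+iy_{2j},\\
b_0&=y_d-z_0+y_0,& b_j&=y_{2j-1}-iy_{2j}\qquad(1\leq j\leq n-2).
\end{align*}
Then $\mathbf b\cdot\mathbf a=y\cdot y-(z_0-y_0)^2$. Let $K$ be the square matrix, with the same index set, whose only nonzero entries are
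\[ K_{j,j+1}=a_{j+2},\qquad K_{j,j+2}=-a_{j+1}\qquad(0\leq j\leq n-4). \]
It is strictly upper triangular, it does not involve $z_0$, and $K\mathbf a=0$. Consider the system whose pencil is
\[ P(z_0,z)=\begin{bmatrix}z_0I_{n-1}+K&\mathbf a\\ \mathbf b^T&2y_0-z_0\end{bmatrix}. \]

Put $R_\lambda=((\lambda-z_0)I-K)^{-1}$. Since $K\mathbf a=0$, we have $R_\lambda\mathbf a=\mathbf a/(\lambda-z_0)$. The Schur complement of the upper left block of $\lambda I-P$ is therefore
\[ \lambda+z_0-2y_0-\frac{\mathbf b\cdot\mathbf a}{\lambda-z_0}=\frac{Q(\lambda,z)}{\lambda-z_0}. \]
Thus $\det(\lambda I-P)=(\lambda-z_0)^{n-2}Q(\lambda,z)$, and the system is critical by Lemma~\ref{quadric}(a).

By the block inversion formula, the upper left block of $(I-P)^{-1}$ is
\[ R_1+\frac{\mathbf a\,\mathbf b^TR_1}{q},\qquad\text{where}\quad R_1=\sum_{r\geq0}\frac{K^r}{(1-z_0)^{r+1}}. \]
We examine its entry in position $(n-2,n-3)$, where $R_1$ vanishes. We have $(K^r)_{j,n-3}=0$ for $r>n-3-j$, and $(K^{n-3})_{0,n-3}=\prod_{j=2}^{n-2}a_j$, the empty product being one. Also $b_0=(y_0+y_d-1)+(1-z_0)$. The entry therefore has the form
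\[ \frac1{q(z)}\sum_{r=0}^{n-2}\frac{g_r(z)}{(1-z_0)^r},\qquad g_{n-2}=(y_0+y_d-1)\,a_{n-2}\prod_{j=2}^{n-2}a_j, \]
with polynomials $g_r$. At $z=\mathbf 1$, we have $y_0+y_d-1=\tau(d^{-1/2}-1)$ and $a_j=\tau(1+i)d^{-1/2}$ for $j\geq1$. Hence $g_{n-2}(\mathbf 1)\neq0$.

For $s\geq1$, the coefficient of $z_0^s$ in this entry is
\[ \frac1q\sum_{r=1}^{n-2}\binom{s+r-1}{r-1}g_r=\binom{s+n-3}{n-3}\frac{g^{(s)}}q, \]
where the polynomials $g^{(s)}$ have bounded degree and tend to $g_{n-2}$. Apply Lemma~\ref{quadric}(b) to the compact set consisting of $g_{n-2}$ and the $g^{(s)}$ with $s$ large. Since $(d-1)/2=n-2$, we obtain for large $t$
\[ \Sigma(t)\geq c\sum_{t/3\leq s\leq2t/3}s^{\,n-3}(t-s)^{(n-2)(1-1/L)}\geq c\,t^{(n-2)(2-1/L)}. \]
The bound on $G$ follows from \eqref{Glower}.

Letting $L\to\infty$ gives $\gamma_n\geq2n-4$ for $n\geq3$. For $n=2$ this inequality is trivial. The upper bound is Corollary~\ref{upper}.
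\end{proof}

\begin{rem}
By \eqref{parseval} and \eqref{Gupper}, a critical system with $m$ directions has growth exponent at most $n+(m-1)/2$. An exponent larger than $(1+c)n$ therefore requires $m$ to grow at least linearly with $n$. For fixed $L$, it does grow linearly in Theorem~\ref{main}.
\end{rem}

\section{The power-bounded case}

When the pencil is power bounded, Proposition~\ref{cycle} holds with $\nu=0$. The cycles $\Gamma_\eps$ then stay in a fixed compact set and have bounded mass. To estimate $G$ sharply, we must also know that few of the scalar systems $\xi(\Pi)$ move almost parallel to a face.

\begin{lem}\label{sublevel}
Suppose that the pencil is power bounded, and let $\mu_\eps$ be given by Proposition~\ref{cycle} with $\nu=0$. If $A_i\neq0$, then
\[ |\mu_\eps|\{\Pi:|\xi_i(\Pi)|\leq r\}\leq Cr\log(2/r)\qquad(0<r\leq1,\ 0<\eps\leq\eps_0). \]
\end{lem}

\begin{proof}
By compactness, it is enough to prove the bound in a small semialgebraic neighborhood of each $\Pi_0\in\cO$. Choose a basis of $\C^n$ in which $\Pi_0=\operatorname{diag}(1,0,\ldots,0)$, and write
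\[ \Pi=\begin{bmatrix}1\\u\end{bmatrix}\begin{bmatrix}1-w\cdot u&w^T\end{bmatrix},\qquad A_i=\begin{bmatrix}a&b^T\\b'&A'\end{bmatrix}. \]
Here $u,w\in\C^{n-1}$ are holomorphic semialgebraic coordinates near $\Pi_0$. In these coordinates $|\mu_\eps|\leq C|du\wedge dw|$, where $du\wedge dw$ is the product of all $2n-2$ differentials, and
\[ \xi_i=(1-w\cdot u)(a+b\cdot u)+w\cdot b'+w^TA'u. \]

If $a\neq0$, then $\xi_i$ is bounded away from zero near $\Pi_0$, and the bound follows because the total mass is bounded. If $a=0$ and $(b,b')\neq0$, then $\xi_i$ can replace one of the coordinates, and \eqref{area} gives the bound $Cr$.

In the remaining case, $\xi_i=w^TA'u$ with $A'\neq0$. After linear changes in $u$ and in $w$, we have $\xi_i=u_1w_1+\cdots+u_lw_l$ with $l\geq1$. Replacing $dw_1$ by $d\xi_i$ then multiplies $du\wedge dw$ by $u_1$. By \eqref{area}, the set where $|\xi_i|\leq r$ and $s\leq|u_1|\leq2s$ has mass at most $Cs^{-1}\cdot sr=Cr$. The set where $|u_1|\leq r$ also has mass at most $Cr$, again by \eqref{area}. Summing over the $O(\log(2/r))$ dyadic values $s\geq r$ proves the lemma.
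\end{proof}

\begin{theo}\label{pb}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] If the pencil of $\mathcal S(A_1,\ldots,A_m)$ is power bounded, then
\[ \Sigma(t)\leq Ct^{\,n-1}\qquad\text{and}\qquad G(N)\leq CN^{n-1}\log^2N\qquad(t,N\geq2). \]
\item[(b)] For every $L\geq1$, there is a critical system with $n$ states and $m=2(L+1)(2n-1)+1$ directions with the following properties. The unimodular eigenvalues of $P(z)$, $z\in\T^m$, are algebraically simple, the pencil is power bounded, and for large $t$ and $N$,
\[ \Sigma(t)\geq c\,t^{(n-1)(1-1/L)}\qquad\text{and}\qquad G(N)\geq cN^{(n-1)(1-1/L)}. \]
\end{enumerate}
In particular, the supremum over all $m$ of the growth exponents of critical systems with a power-bounded pencil is exactly $n-1$.
\end{theo}

\begin{proof}
(a) We have $\|(\xi\cdot z)^t\|_\cW=\|\xi\|_1^t$. For large $t$, Proposition~\ref{cycle} with $\nu=0$ and $\eps=1/t$ therefore gives $\|H_t\|_\cW\leq Ct^{n-1}$. Let $h_\beta$ denote the Taylor coefficients of $1/\det(I-P(z))$. By Cramer's rule, $W_\beta=\sum_{|\kappa|<n}h_{\beta-\kappa}B_\kappa$ with fixed matrices $B_\kappa$. The bound on $\Sigma$ follows.

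To bound $G$, put $N'=mN$ and assume that $N$ is large. By \eqref{Gupper} and the same formula for $W_\beta$, it is enough to estimate
\[ S=\sum_{\beta_i=s,\ |\beta|\leq N'}|h_\beta| \]
uniformly in $s$, for each $i$ with $A_i\neq0$.

Take $\eps=1/N'$. For $\Pi\in\Gamma_\eps$, set $p_k=|\xi_k(\Pi)|/(1+(m+2)\eps)$, so that $\sum_kp_k\leq1$. The terms $\binom{|\beta|}\beta p^\beta$ of any one order sum to at most one. If $p_i>0$, the negative binomial series also gives
\[ \sum_{\beta_i=s}\binom{|\beta|}\beta p^\beta=p_i^s\Bigl(1-\sum_{k\neq i}p_k\Bigr)^{-s-1}\leq\frac1{p_i}. \]
Since $(1+(m+2)\eps)^{N'}\leq e^{m+2}$, Proposition~\ref{cycle}(a) yields
\[ S\leq CN^{n-1}\int_{\Gamma_\eps}\min\Bigl\{N',\frac1{|\xi_i(\Pi)|}\Bigr\}\,d|\mu_\eps|(\Pi). \]
The region $|\xi_i|>1$ contributes $O(1)$ to the integral. By Lemma~\ref{sublevel}, the region $|\xi_i|\leq1/N'$ contributes $O(\log N)$, and so does each of the $O(\log N)$ dyadic ranges in between. This proves (a).

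\medskip
\noindent(b) Use the construction of Section~5 with $d=2n-1$. Put $a_j=y_{2j-1}+iy_{2j}$ and $b_j=y_{2j-1}-iy_{2j}$ for $1\leq j\leq n-1$, and let
\[ P(z)=\begin{bmatrix}(y_0+y_d)I_{n-1}&\mathbf a\\ \mathbf b^T&y_0-y_d\end{bmatrix}. \]
Then $\det(\lambda I-P(z))=(\lambda-y_0-y_d)^{n-2}Q(\lambda,z)$. Lemma~\ref{lobatto}(a) at $\omega=e_d\neq\omega^0$ shows that $|y_0+y_d|<1$ on the torus. By Lemma~\ref{quadric}(a), and since $Q(1,\mathbf 1)=0$, the system is critical and its unimodular eigenvalues are simple. Its pencil is power bounded by Remark~\ref{basic}.

The last diagonal entry of $(I-P(z))^{-1}$ is $(1-y_0-y_d)/q$, and its numerator does not vanish at $\mathbf 1$. Lemma~\ref{quadric}(b) gives the bound on $\Sigma$, and \eqref{Glower} gives the bound on $G$.
\end{proof}

\begin{cor}
The exponent $n-1$ in Theorem~\ref{words} cannot be replaced by a smaller number depending only on $n$.
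\end{cor}

\begin{proof}
In Theorem~\ref{pb}(b), $M(t)$ is bounded and $L$ is arbitrary.
\end{proof}

\section{Conclusion}

The growth exponent of a critical system is bounded in terms of its number of states alone. The powers of the pencil contribute at most $n-1$ to the exponent of the word sums, and dispersion contributes at most another $n-1$. Each of these bounds is optimal when $m$ is unrestricted, and the two effects can occur together at nearly full strength. As a result, $\gamma_n=2n+O(1)$, while the corresponding supremum for power-bounded pencils is exactly $n-1$.

We have not determined where $\gamma_n$ lies in the interval $[2n-4,2n-1]$. Nor do we know whether the factor $t^\delta$ in Theorem~\ref{words} or the logarithms in Theorem~\ref{pb}(a) can be removed. Our examples approach their limiting exponents only as $m\to\infty$, so the largest exponent for a prescribed pair $(m,n)$ is also not settled here.

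\end{document}
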